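# The Capacity of Decision-Focused Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned uncertainty set can lower the cost of a robust decision by protecting expensive constraints less than cheap ones. We ask how many constraints one set can treat individually in this way. We consider affine images of an arbitrary convex body $K$, with $m$ uncertain parameters and random linear constraints. Up to logarithmic factors, the answer is $m$ times the squared cotype 2 constant of the norm dual to $K$. Below this capacity, a randomized formula gives a set that approximately induces any nonnegative decision. Above it, no choice of center and shape can take advantage of the objective. Both statements hold for every mean-zero distribution of the uncertainty. For Gaussian uncertainty, they imply that the best learned set obtains asymptotically all of the possible gain over estimate-then-optimize below capacity, and none of it above. Up to logarithms, ellipsoids and boxes have capacity $m$, which is what the center provides alone. With the same number of parameters, budget sets with budget $\Gamma$ have capacity $m^2/\Gamma$, and $\ell_1$ balls have capacity $m^2$.

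## 1 Introduction

In robust optimization (RO), the uncertainty set determines the safety margin of every constraint. The traditional estimate-then-optimize (ETO) approach fits this set to the distribution of the data, so the margins do not depend on what they cost.

Wang, Van Parys, and Stellato (2023) instead choose the set for the quality of its decisions. They fix a convex body $K$, such as a ball, a box, or a budget polytope. They then learn an affine image $AK+b$, subject to a conditional value-at-risk (CVaR) constraint on the resulting solution. For Gaussian data and a worst-case objective, they show that learning gains nothing with one uncertain constraint. Their Example 2.1 shows that it can gain with two, because a reshaped set moves risk toward the more expensive constraint.

This mechanism must eventually stop working, since a single set has to produce all the margins. A parameter count suggests that it stops at about $m^2$ constraints, whatever the body $K$. We show that this count can be wrong by a factor of nearly $m$, and we identify the property of $K$ that gives the correct number.

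### 1.1 Our contributions

We study the extension of the two-constraint example to $L$ random constraints.

- We determine the capacity of every convex body up to logarithmic factors (Theorem 2.1). The negative half of this result concerns the global optimum of the bi-level problem, so it applies to every training algorithm.
- Below capacity, we construct a near-optimal set from the desired margins, without differentiating through the RO problem (Proposition 3.1).
- We prove a uniform law of large numbers for the support functions of all linear images of $K$. Its sample size is the capacity rather than the number of parameters, and is optimal up to logarithms for every $K$ (Proposition 4.1).
- For Gaussian uncertainty and comparable prices, we compute the available gain over ETO and show when it is attained (Theorem 2.2). We also give instances where the best ellipsoid costs nearly $\sqrt2$ times as much as the best affine image of the $\ell_1$ ball.

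### 1.2 Related work

**Learning uncertainty sets.** Chenreddy and Delage (2024) and Yeh et al. (2025) train sets end-to-end under coverage requirements. Chen et al. (2026) learn polyhedral sets and bound their suboptimality relative to the best set in the same class. We compare the best set in a class with the best decision. Dividing a violation budget among constraints is a classical idea (Nemirovski and Shapiro, 2006; Ono and Williams, 2008), but there each margin is a free variable.

**Fitting convex sets.** Soh and Chandrasekaran (2021) fit linear images of a fixed body to support function values, and give large-sample guarantees in fixed dimension. The ellipsoid fitting problem asks for *equal* support values at Gaussian vectors. Its threshold was recently shown to be $m^2/4$ (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026). Dividing a budget requires unequal values, and we treat all bodies and all centers.

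**Associative memory.** Our construction adapts the outer-product rule of Kohonen (1972). For linear memories decoded by the largest score, Barnfield et al. (2026) prove a sharp capacity of order $m^2/\log m$; see also Giorlandino et al. (2026). This is the closest precedent for our $\ell_1$ case.

**Cotype.** Figiel et al. (1977) relate cotype to Euclidean sections. Their embedding of Euclidean space into $\ell_1$ essentially gives the box case of our uniform law. Mendelson and Schechtman (2004) relate type to the shattering dimension of linear functionals. The first step of our entropy bound is a standard estimate from the theory of cotype 2 (see Milman and Pisier, 1986), and the second is in the spirit of Maurey's empirical method. To our knowledge, the entropy bound and the resulting characterization for general bodies are new.

### 1.3 Layout of the paper

Section 2 states the problem and the main results, and gives a motivating example. Sections 3 and 4 treat the regimes below and above capacity. Section 5 computes the capacity of common uncertainty sets, and Section 6 discusses limitations. The appendices contain the longer proofs.

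## 2 The optimization problem

We write $|\cdot|$ for the Euclidean norm and $g_1,g_2,\dots$ for independent standard normal variables. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.1 The bi-level problem

Let $u\in\mathbf R^m$ be an uncertain parameter with mean zero. Constraint $l=1,\dots,L$ reads $a_l^Tu\le z_l$, where $a_l$ is its *exposure* and the decision $z_l$ is its *margin*. The margins have prices $c_l>0$, normalized so that $\mathbf 1^Tc=1$.

Fix a compact convex set $K\subset\mathbf R^d$ with nonempty interior, where $d\le m$. For $A\in\mathbf R^{m\times d}$ and $b\in\mathbf R^m$, the RO problem is

$$
\begin{array}{ll}
\text{minimize} & c^Tz\\
\text{subject to} & \max_l\,(a_l^Tu-z_l)\le0\quad\forall u\in AK+b.
\end{array}
$$

A translation of $K$ can be absorbed into $b$, so we assume $0\in K$. With $h(y)=\max_{v\in K}v^Ty$, the solution is

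$$
z_l(A,b)=a_l^Tb+h(A^Ta_l).
$$

We call decisions of this form *reachable*. For $\eta\in(0,1)$, define

$$
\mathbf{CVaR}(X)=\inf_\alpha\{\alpha+\mathbf E(X-\alpha)_+/\eta\},\qquad R(z)=\mathbf{CVaR}\big(\max_l\,(a_l^Tu-z_l)\big).
$$

A decision is *feasible* if $R(z)\le0$. The function $R$ is convex and nonincreasing, and $R(z+t\mathbf 1)=R(z)-t$. Since the CVaR is at least the mean, feasible decisions are nonnegative. We compare the best decision with the best learned set, whose costs are

$$
J^\star(c)=\min\{c^Tz\mid R(z)\le0\},\qquad J_K(c)=\inf_{A,b}\{c^Tz(A,b)\mid R(z(A,b))\le0\}.
$$

This is the conditional formulation of Wang et al. (2023) at one context. No map from contexts to $(A,b)$ can give a feasible decision cheaper than $J_K(c)$ there.

**Assumption 2.1 (Random exposures).** We have $3\le m\le L\le m^3$. The exposures are independent $\mathcal N(0,I/m)$ vectors, drawn once and known to the decision-maker. The body $K$ and the prices $c$ do not depend on them.

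Probabilities in our theorems refer to this draw, while the CVaR is taken over $u$ only. The case $L\le m$ is immediate: the exposures are linearly independent, so the center $b$ alone reaches every decision.

### 2.2 How many constraints a set can serve

The width of $K$ defines a norm $\|y\|=h(y)+h(-y)$ on $\mathbf R^d$. When $K$ is the unit ball of a norm, this is twice the dual norm. Since $0\in K$,

$$
0\le h(y)\le\|y\|,\qquad |h(y)-h(y')|\le\|y-y'\|. \tag{1}
$$

**Definition 2.1 (Capacity).** Let $\chi=\chi(K)$ be the smallest number such that

$$
\sum_i\|x_i\|^2\le\chi\,\mathbf E\Big\|\sum_ig_ix_i\Big\|^2
$$

for all finite families $x_i\in\mathbf R^d$. The *capacity* of $K$ is $L_K=m\chi$.

The number $\sqrt\chi$ is the Gaussian cotype 2 constant of the norm. John's theorem gives $1\le\chi\le d$.

Let $\bar c=\mathbf 1/L$ denote equal prices, and let $L_c=1/|c|^2\le L$ be the effective number of priced constraints. If $c_l\le B/L$ for all $l$, then $L_c\ge L/B$.

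**Theorem 2.1 (Capacity threshold).** *Let Assumption 2.1 hold, and set*

$$
\delta_1=C_0\sqrt{L/L_K}\,\log^{3/2}m,\qquad \delta_2=C_0\sqrt{L_K/L_c}\,\log^{3/2}m,
$$

*where $C_0$ is a sufficiently large absolute constant. With probability at least $1-C/m$, the following hold for all mean-zero distributions of $u$.*

*(a) If $\delta_1\le1$, then for every $z\ge0$ there is a reachable $z'$ with*

$$
z\le z'\le z+\delta_1\|z\|_\infty\mathbf 1.
$$

*In particular, $J_K(c)\le c^Tz+\delta_1\|z\|_\infty$ for every feasible $z$.*

*(b) If $\delta_2\le1$, then every reachable $z\ge0$ satisfies*

$$
|c^Tz-\bar c^Tz|\le\delta_2\,\bar c^Tz.
$$

*In particular, $|J_K(c)-J_K(\bar c)|\le\delta_2J_K(\bar c)$.*

Well below capacity, requiring the decision to come from a set $AK+b$ costs almost nothing. Well above capacity, a set optimized for equal prices is nearly as good as one optimized for the true prices.

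For $u\sim\mathcal N(0,I)$, the ETO set is a Euclidean ball centered at zero. Let $J_{\rm ETO}(c)$ be its cost at the smallest feasible radius.

**Theorem 2.2 (Gain over ETO).** *Let Assumption 2.1 hold and $u\sim\mathcal N(0,I)$. Fix $\eta$ and let $m\to\infty$, with $L$, $K$, and $c$ depending on $m$. On events of probability tending to one, $J_{\rm ETO}(c)=(1+o(1))\sqrt{2\log L}$, and the following hold.*

*(a) If $L=o(L_K/\log^5m)$, then $J_K(c)=J^\star(c)+o(1/\sqrt{\log L})$.*

*(b) If $L_K=o(L_c/\log^5m)$, then $J_K(c)\ge J_{\rm ETO}(c)-o(1/\sqrt{\log L})$.*

*(c) If $1/B\le Lc_l\le B$ for all $l$ and a fixed $B$, then*

$$
J_{\rm ETO}(c)-J^\star(c)=\frac{D(c)+o(1)}{\sqrt{2\log L}},\qquad D(c)=\sum_lc_l\log(Lc_l).
$$

The proof is in Appendix B. Suppose the prices are comparable and their relative entropy $D(c)$ is bounded away from zero. Then the learned set obtains asymptotically all of the available gain below capacity, and none of it above.

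### 2.3 Motivating example

When the prices differ greatly, the choice of $K$ affects the leading term of the cost. Let $d=m$, $u\sim\mathcal N(0,I)$, and $\varepsilon\in(0,1/2)$. Take $L=\lceil m^{2-\varepsilon}\rceil$ constraints. Of these, $k=\lceil m^{1+\varepsilon}\rceil$ share a total price of $1-1/m$ equally, and the others share the remainder equally. Then $L_c\ge k$ for large $m$.

By Section 5, ellipsoids and boxes have capacity at most $Cm$. Theorem 2.2(b) shows that every feasible ellipsoid or box costs at least $(1-o(1))\sqrt{2\log L}$.

Now assign margin $\sqrt{2\log k}$ to the expensive constraints and $\sqrt{2\log L}$ to the others. By (4) and (5) in Appendix B, raising all margins by $1/\eta+o(1)$ makes this decision feasible. Its cost is $(1+o(1))\sqrt{2\log k}$. The $\ell_1$ ball has capacity at least $m^2/(C\log m)$, so by Theorem 2.2(a) one of its affine images does as well. Hence

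$$
\frac{J_{\rm ellipsoid}(c)}{J_{\ell_1}(c)}\ge\sqrt{\frac{2-\varepsilon}{1+\varepsilon}}-o(1),
$$

although both classes are parameterized by the same $(A,b)$.

## 3 Constructing the uncertainty set below capacity

We use the following standard facts (Ledoux and Talagrand, 1991; Vershynin, 2018), where $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

- A $\sigma$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\mathbf EF\|_{\psi_2}\le C\sigma$.
- For a centered Gaussian vector $G$, the variable $\|G\|$ has subgaussian norm at most $C\,\mathbf E\|G\|$. Thus $(\mathbf E\|G\|^s)^{1/s}\le C\sqrt s\,\mathbf E\|G\|$ for $s\ge1$.
- These moments are nondecreasing in the covariance of $G$, in the semidefinite order.

The last fact and $\beta\beta^T\preceq|\beta|^2I$ give

$$
\Big\|\sum_i\beta_ix_i\Big\|^2\le|\beta|^2\,\mathbf E\Big\|\sum_ig_ix_i\Big\|^2. \tag{2}
$$

We also use the theorem of Tomczak-Jaegermann (1979) that $d$ vectors compute the cotype 2 constant up to an absolute factor. That is, there are $x_1,\dots,x_d$ with

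$$
\sum_i\|x_i\|^2=1,\qquad \mathbf E\Big\|\sum_ig_ix_i\Big\|^2\le C/\chi. \tag{3}
$$

Our construction stores each margin along one of these vectors. The margins of the other constraints then appear as a random combination of the $x_i$, which is small by (3). The exposures need not be random.

**Proposition 3.1 (Reachable margins).** *Let $L\ge\max\{d,3\}$ and $\mu\ge L^{-1/2}$. Suppose $|a_k^Ta_l-\mathbf 1\{k=l\}|\le\mu$ for all $k,l$. For every $t\in[0,\tau]^L$, there is a matrix $A$ with*

$$
\max_l|h(A^Ta_l)-t_l|\le C\tau\mu\sqrt{L/\chi}\,\log L.
$$

*Proof.* Take the vectors in (3) and let $p_i=\|x_i\|^2$. Discard those with $p_i<1/(2d)$, which have total weight at most $1/2$. After rescaling the rest, (3) holds with a larger constant and every $p_i\ge1/(2d)$.

Change signs so that $h(x_i)\ge\|x_i\|/2$, and set $y_i=x_i/h(x_i)$. Then $h(y_i)=1$ and $y_i=\theta_ix_i/\sqrt{p_i}$ with $\theta_i\in[1,2]$. By (2) and (3), the mean $\bar y=\sum_ip_iy_i$ satisfies $\|\bar y\|\le C/\sqrt\chi$.

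Draw labels $i(1),\dots,i(L)$ independently from $p$, and define

$$
A=\sum_{k=1}^Lt_k\,a_k\,(y_{i(k)}-\bar y)^T.
$$

With $w_{lk}=t_k(a_k^Ta_l-\mathbf 1\{k=l\})$, we have $|w_{lk}|\le\tau\mu$ and

$$
A^Ta_l=t_ly_{i(l)}-t_l\bar y+S_l,\qquad S_l=\sum_kw_{lk}(y_{i(k)}-\bar y).
$$

By (1), $|h(A^Ta_l)-t_l|\le\tau\|\bar y\|+\|S_l\|$. The first term is within the claimed bound because $\mu\sqrt L\ge1$.

For the second term, let $s=2\log L$. The summands of $S_l$ are independent and centered, so Gaussian symmetrization gives

$$
(\mathbf E\|S_l\|^s)^{1/s}\le C\Big(\mathbf E\Big\|\sum_kg_kw_{lk}y_{i(k)}\Big\|^s\Big)^{1/s}.
$$

Let $n_i$ count the occurrences of label $i$, and let $W=\max_in_i/p_i$. Given the labels, the sum on the right is Gaussian with covariance at most $4\tau^2\mu^2W\sum_ix_ix_i^T$. Therefore

$$
(\mathbf E\|S_l\|^s)^{1/s}\le C\tau\mu\sqrt{s/\chi}\;(\mathbf EW^s)^{1/(2s)}.
$$

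Since $\mathbf Ee^{n_i}\le e^{2Lp_i}$, we have $\mathbf P(n_i>2Lp_i+x)\le e^{-x}$. Also $W\le2L+2d\max_i(n_i-2Lp_i)_+$, so

$$
(\mathbf EW^s)^{1/s}\le2L+Cd^{1+1/s}s\le CLs.
$$

Finally, $\mathbf E\max_l\|S_l\|\le L^{1/s}\max_l(\mathbf E\|S_l\|^s)^{1/s}\le C\tau\mu s\sqrt{L/\chi}$. By Markov's inequality, the labels give the claimed bound with probability at least $1/2$. ∎

*Proof of Theorem 2.1(a).* By Bernstein's inequality and a union bound over at most $m^6$ pairs, the event

$$
\mathcal E=\Big\{\max_{k,l}|a_k^Ta_l-\mathbf 1\{k=l\}|\le\mu\Big\},\qquad\mu=C\sqrt{(\log m)/m},
$$

has probability at least $1-1/m$. On $\mathcal E$, for large $C_0$, the error in Proposition 3.1 is at most $\delta_1\tau/4$. Apply the proposition with $t=z+(\delta_1/2)\|z\|_\infty\mathbf 1$ and $\tau=2\|z\|_\infty$, and let $z'=z(A,0)$. If $z$ is feasible, then so is $z'\ge z$. ∎

## 4 Uniform guarantees above capacity

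A covering argument in the parameter space, as in Wang et al. (2023, Lemma 4.1), pays for all $md$ entries of $A$. We show that at accuracy $\varepsilon$, a support function is described by only about $m\chi/\varepsilon^2$ numbers.

Let $g\sim\mathcal N(0,I_m)$ and

$$
\mathcal F=\{x\mapsto h(Tx)\mid T\in\mathbf R^{d\times m},\ \mathbf Eh(Tg)\le1\}.
$$

Let $N(\varepsilon)$ be the covering number of $\mathcal F$ in the distance $\|f(g)-f'(g)\|_{\psi_2}$.

**Lemma 4.1 (Entropy bound).** *The class $\mathcal F$ has diameter at most $C$, and for $0<\varepsilon\le1$,*

$$
\log N(\varepsilon)\le Cm\min\{m,\chi/\varepsilon^2\}\log(Cm/\varepsilon).
$$

The proof is in Appendix A. Outside a subspace of dimension about $\chi/\varepsilon^2$, the map $T$ has operator norm at most $\varepsilon$. This remaining part cannot be dropped, since it may account for most of $\mathbf Eh(Tg)$. We show that it can instead be replaced by a single constant vector.

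**Proposition 4.1 (Uniform law for linear images).** *Let $a,a_1,\dots,a_L$ be independent $\mathcal N(0,I/m)$ vectors, and fix $w\in\mathbf R^L$. With probability at least $1-2e^{-m}$, every $A\in\mathbf R^{m\times d}$ satisfies*

$$
\Big|\sum_lw_l\big(h(A^Ta_l)-\mathbf Eh(A^Ta)\big)\Big|\le C|w|\sqrt{L_K}\,(\log m)^{3/2}\;\mathbf Eh(A^Ta).
$$

*Proof.* By homogeneity, it suffices to bound $Z_f=\sum_lw_l(f(\sqrt m\,a_l)-\mathbf Ef(g))$ over $f\in\mathcal F$. We have $Z_0=0$, and independence gives

$$
\|Z_f-Z_{f'}\|_{\psi_2}\le C|w|\,\|f(g)-f'(g)\|_{\psi_2}.
$$

For such a process, Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) states that, with probability at least $1-2e^{-m}$,

$$
\sup_f|Z_f|\le C|w|\Big(\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon+\sqrt m\operatorname{diam}\mathcal F\Big).
$$

Split the integral at $\varepsilon_0=\sqrt{\chi/m}\in[m^{-1/2},1]$ and at $1$, and apply Lemma 4.1.

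- The part below $\varepsilon_0$ is at most $Cm\varepsilon_0\sqrt{\log m}=C\sqrt{m\chi\log m}$.
- The middle part is at most $C\sqrt{m\chi\log m}\,\log(1/\varepsilon_0)$.
- The part above $1$ is at most $C\sqrt{\log N(1)}\le C\sqrt{m\chi\log m}$.

Adding these bounds gives the claim. ∎

The sample size is optimal up to logarithms. Below capacity, Proposition 3.1 gives one matrix $A$ whose averages over the two halves of the sample are close to $0$ and to $1$. They cannot both approximate the mean.

It remains to control the center, which is unbounded.

*Proof of Theorem 2.1(b).* Apply Proposition 4.1 with both weights $w\in\{c,\bar c\}$, to the body $K$ and to the body $[0,1]\subset\mathbf R$. The latter has support function $y_+$ and $\chi=1$. Write

$$
M=\mathbf Eh(A^Ta),\qquad M'=\mathbf E(a^Tb)_+=\mathbf E(-a^Tb)_+,\qquad\varepsilon=\delta_2/20.
$$

Since $|\bar c|\le|c|=L_c^{-1/2}$, for large $C_0$ the following hold with probability at least $1-8e^{-m}$, for all $(A,b)$ and both weights:

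$$
\Big|\sum_lw_lh(A^Ta_l)-M\Big|\le\varepsilon M,\qquad\Big|\sum_lw_l(\pm a_l^Tb)_+-M'\Big|\le\varepsilon M'.
$$

Suppose $z=z(A,b)\ge0$. Then $(-a_l^Tb)_+\le h(A^Ta_l)$ for every $l$. Averaging gives $(1-\varepsilon)M'\le(1+\varepsilon)M$, so $M'\le2M$. Hence $|w^Tz-M|\le\varepsilon M+2\varepsilon M'\le5\varepsilon M$ for both weights, and

$$
|c^Tz-\bar c^Tz|\le10\varepsilon M\le\frac{10\varepsilon}{1-5\varepsilon}\,\bar c^Tz\le\delta_2\,\bar c^Tz.\qquad∎
$$

## 5 Examples

We now take $d=m$, so that every class below has $m^2+m$ parameters.

**Proposition 5.1 (Common uncertainty sets).** *For each body in the table, $L_K$ lies between $1/(C\log m)$ and $C$ times the listed value.*

| Uncertainty set | Body $K$ | Capacity |
|---|---|---|
| Ellipsoid, box | $\ell_p$ ball, $2\le p\le\infty$ | $m$ |
| Intermediate norms | $\ell_p$ ball, $1<p<2$ | $m^{2/p}$ |
| Budget, $\Gamma\in\{1,\dots,m\}$ | $\lVert v\rVert_\infty\le1,\ \lVert v\rVert_1\le\Gamma$ | $m^2/\Gamma$ |
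| Cross-polytope, simplex | $\ell_1$ ball, $\operatorname{conv}\{0,e_1,\dots,e_m\}$ | $m^2$ |

*Proof.* The constant $\chi$ is unchanged by scaling the norm, and equals $1$ for Euclidean norms. It changes by at most a factor $\lambda^2$ between norms whose ratio lies in $[1,\lambda]$.

Given vectors $x_i$, define $s\in\mathbf R^m$ by $s_j=(\sum_ix_{ij}^2)^{1/2}$. If a norm depends only on the absolute values of the coordinates, Jensen's inequality gives $\mathbf E\|\sum_ig_ix_i\|\ge\sqrt{2/\pi}\,\|s\|$.

**Norm balls.** Let $1/p+1/q=1$, so that the relevant norm is $\ell_q$. For $q\le2$, Minkowski's inequality gives $\sum_i\|x_i\|_q^2\le\|s\|_q^2$, so $\chi\le\pi/2$.

For $q\ge2$, comparison with $\ell_2$ gives $\chi\le m^{1-2/q}=m^{2/p-1}$. Taking $x_i=e_i$ and using $\mathbf E\|g\|_q^2\le Cm^{2/q}\log m$ gives the lower bound. The width norm of the simplex lies between $\|\cdot\|_\infty$ and $2\|\cdot\|_\infty$, which settles that case too.

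**Budget sets.** Up to scaling, $\|y\|$ is the sum of the $\Gamma$ largest values $|y_j|$. Let $I$ index the $\Gamma$ largest entries of $s$. Then $\|x_i\|\le\|x_{i,I}\|_1+\sqrt\Gamma\,|x_{i,I^c}|$, and $s_j\le\|s\|/\Gamma$ outside $I$. By Minkowski's inequality,

$$
\Big(\sum_i\|x_i\|^2\Big)^{1/2}\le\|s_I\|_1+\sqrt\Gamma\,|s_{I^c}|\le\big(1+\sqrt{m/\Gamma}\big)\|s\|.
$$

Thus $\chi\le2\pi m/\Gamma$. For the lower bound, let the $x_i$ be indicators of $\lfloor m/\Gamma\rfloor$ disjoint blocks of size $\Gamma$. Then $\|x_i\|=\Gamma$ and $\|\sum_ig_ix_i\|=\Gamma\max_i|g_i|$, so $\chi\ge m/(C\Gamma\log m)$. ∎

## 6 Conclusions and discussion

The number of constraints that a learned set can treat individually is governed by the cotype of its dual norm. For ellipsoids and boxes, training the shape extends this number by at most logarithmic factors over training the center. Bodies closer to the $\ell_1$ ball extend it by a power of $m$. This suggests treating the body as a modeling choice when many constraints are active.

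Our results have three limitations. First, the two bounds are separated by logarithmic factors that matter at moderate dimensions, and we report no numerical experiments. Second, each margin is a separate decision variable, and we do not treat exposures that depend on the decision.

Third, the bound above capacity cannot hold for arbitrary exposures. Suppose $a_l=(1,\tilde a_l)$ with $|\tilde a_l|=1$, and that the matrices $\tilde a_l\tilde a_l^T$ are linearly independent. This allows $L=m(m-1)/2$. For any $z$, the equations $\tilde a_l^TX\tilde a_l=2rz_l+z_l^2$ have a symmetric solution $X=O(r)$ as $r\to\infty$. For large $r$, the ellipsoid with center $(-r,0)$ and shape $\operatorname{diag}(0,(r^2I+X)^{1/2})$ reaches $z$ exactly. A common factor can therefore restore the full parameter count, and determining the capacity for structured exposures remains open.

## Appendix A. Proof of the entropy bound

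Fix $T$ with $\mathbf Eh(Tg)\le1$. By symmetry, $\mathbf E\|Tg\|=2\,\mathbf Eh(Tg)\le2$. Hence $\mathbf E\|Tg\|^2\le C$, and $\|h(Tg)\|_{\psi_2}\le C$ by (1). This proves the diameter bound.

**Step 1, few directions are sensitive.** Choose an orthonormal basis $v_1,\dots,v_m$ greedily, with $v_j$ maximizing $\|Tv\|$ over unit vectors orthogonal to its predecessors. The numbers $\|Tv_j\|$ are nonincreasing, and are at most $C$ by (2). By Definition 2.1,

$$
\sum_j\|Tv_j\|^2\le\chi\,\mathbf E\|Tg\|^2\le C\chi.
$$

For $1\le r\le m$, let $P$ be the orthogonal projection onto the span of $v_1,\dots,v_r$, and let $Q=I-P$. Then

$$
\sigma:=\max_{|x|\le1}\|TQx\|\le C\sqrt{\chi/r},
$$

and $\sigma=0$ if $r=m$.

**Step 2, freezing the other directions.** We claim that there is $y_0$ with $\|y_0\|\le6$ and

$$
\|h(Tg)-h(TPg+y_0)\|_{\psi_2}\le C\sigma.
$$

If $\sigma=0$, take $y_0=0$. Otherwise, let $g'$ be an independent copy of $g$, and set

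$$
F(g,g')=h(TPg+TQg)-h(TPg+TQg').
$$

Given $Pg$, this is the difference of two independent copies of a $\sigma$-Lipschitz function of a standard Gaussian vector. Therefore $\mathbf E\exp(F^2/(C\sigma^2))\le2$. Covariance comparison also gives $\mathbf E\|TQg'\|\le2$.

By Markov's inequality, each of the conditions

$$
\mathbf E_g\exp\big(F(g,g')^2/(C\sigma^2)\big)\le6,\qquad\|TQg'\|\le6
$$

fails with probability at most $1/3$ over $g'$. Fix a value of $g'$ satisfying both, and let $y_0=TQg'$. Since $6^{1/3}<2$, Jensen's inequality gives $\mathbf E_g\exp(F^2/(3C\sigma^2))\le2$, which proves the claim.

**Step 3, discretization.** Take $r=\min\{m,\lceil C\chi/\varepsilon^2\rceil\}$ with $C$ large. By Steps 1 and 2, every element of $\mathcal F$ is within $\varepsilon/4$ of a function

$$
x\mapsto h\Big(y_0+\sum_{j=1}^r(v_j^Tx)\,y_j\Big),\qquad|v_j|=1,\quad\|y_j\|\le C.
$$

Replace each $v_j$ by a point $v_j'$ of an $\omega$-net of the Euclidean unit sphere. Replace each of $y_0,\dots,y_r$ by a point of an $\omega$-net, in $\|\cdot\|$, of the ball $\{\|y\|\le C\}$. By (1), the function changes by at most

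$$
\omega+\sum_{j=1}^r\big(C|(v_j-v_j')^Tx|+\omega|v_j'^Tx|\big).
$$

At $x=g$, this has subgaussian norm at most $Cr\omega$, which is at most $\varepsilon/4$ for a suitable $\omega=\varepsilon/(Cm)$.

By the volume bound for nets, the number of resulting functions is at most

$$
(C/\omega)^{rm+(r+1)d}\le(Cm/\varepsilon)^{3rm}.
$$

They cover $\mathcal F$ at radius $\varepsilon/2$. Moving the centers into $\mathcal F$ at most doubles the radius, which proves Lemma 4.1. ∎

## Appendix B. Proof of the gain over ETO

We prove Theorem 2.2. We work on $\mathcal E$ and on the event of Theorem 2.1, with $m$ large. Implied constants may depend on $\eta$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Reduction to independent constraints.** Define

$$
R_0(z)=\mathbf{CVaR}\big(\max_l\,(g_l-z_l)\big),\qquad J_0(c)=\min\{c^Tz\mid R_0(z)\le0\},\qquad\rho_0=R_0(0).
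$$

We use Theorem 1.2 of Chatterjee (2005). If Gaussian vectors $X,Y\in\mathbf R^n$ have equal means and $|\mathbf E(X_i-X_j)^2-\mathbf E(Y_i-Y_j)^2|\le\gamma$ for all $i,j$, then

$$
|\mathbf E\max_iX_i-\mathbf E\max_iY_i|\le\sqrt{\gamma\log n}.
$$

Apply this to the vectors $(a_l^Tu-z_l-\alpha)_l$ and $(g_l-z_l-\alpha)_l$, each with a zero coordinate appended. On $\mathcal E$ we may take $\gamma=4\mu$. Taking the infimum over $\alpha$ gives

$$
\sup_z|R(z)-R_0(z)|\le\epsilon_m:=\eta^{-1}\sqrt{4\mu\log(L+1)}=O(m^{-1/5}). \tag{4}
$$

By translation, $|J^\star(c)-J_0(c)|\le\epsilon_m$. For $z\ge0$, choosing $\alpha=0$ gives

$$
R_0(z)\le\eta^{-1}\sum_l\mathbf E(g_l-z_l)_+\le\eta^{-1}\sum_l\varphi(z_l). \tag{5}
$$

Hence $\mathbf E\max_lg_l\le\rho_0\le\sqrt{2\log L}+1/\eta$, so $\rho_0=(1+o(1))\sqrt{2\log L}$.

The ball of radius $r$ gives margins $r|a_l|\in[r(1-\mu),r(1+\mu)]$. By (4), its smallest feasible radius lies between $(\rho_0-\epsilon_m)/(1+\mu)$ and $(\rho_0+\epsilon_m)/(1-\mu)$. Therefore

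$$
J_{\rm ETO}(c)=\rho_0+O(m^{-1/5}). \tag{6}
$$

**Part (a).** Let $z\ge0$ attain $J_0(c)$. Since $J_0(c)\le\rho_0$, some coordinate satisfies $z_k\le\rho_0$. Let $s=4\sqrt{\log L}$ and $z_l'=\min\{z_l,\rho_0+s\}$. Then

$$
\max_l(g_l-z_l')-\max_l(g_l-z_l)\le\sum_l(g_l-g_k-s)_+,
$$

and the right side has mean at most $Le^{-s^2/4}=L^{-3}$.

Thus $z'+(L^{-3}/\eta+\epsilon_m)\mathbf 1$ is feasible. Its entries are $O(\sqrt{\log L})$, and its cost is at most $J^\star(c)+O(m^{-1/5})$. Theorem 2.1(a), with $\delta_1=o(1/\log m)$, gives the claim.

**Part (b).** The function $R_0$ is convex and invariant under permutations. Averaging over permutations gives

$$
R_0(z)\ge\rho_0-\bar c^Tz. \tag{7}
$$

By (4), every feasible $z$ has $\bar c^Tz\ge\rho_0-\epsilon_m$. Theorem 2.1(b) then gives $J_K(c)\ge(1-\delta_2)(\rho_0-\epsilon_m)$. Since $\delta_2=o(1/\log m)$, the claim follows from (6).

**Part (c).** We use the classical Gumbel scaling of Gaussian maxima. Let $\rho>0$ solve $L\varphi(\rho)=\rho$, so that $\rho=(1+o(1))\sqrt{2\log L}$. The function $\psi(x)=-L\log\Phi(\rho+x/\rho)$ is convex, with

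$$
\psi'(x)=-\frac{e^{-x-x^2/(2\rho^2)}}{\Phi(\rho+x/\rho)}.
$$

Thus $\psi'\to-e^{-x}$ and $\psi\to e^{-x}$ locally uniformly, and $\psi(x)\le2e^{-x}$ for $x\ge-\rho^2$.

Write $z=\rho\mathbf 1+y/\rho$ and $X_y=\rho\max_l(g_l-z_l)$, so that

$$
\mathbf P(X_y\le s)=\exp\Big(-\frac1L\sum_l\psi(y_l+s)\Big).
$$

We have $J_0(c)=\inf_z\{c^Tz+R_0(z)\}$, and this objective is invariant under adding multiples of $\mathbf 1$. With $D=D(c)$, it follows that

$$
J_0(c)=\rho+\frac1\rho\Big(-D+\inf_{c^Ty=-D}\mathbf{CVaR}(X_y)\Big).
$$

We show that the infimum converges to $\kappa$, the CVaR of the Gumbel distribution function $\exp(-e^{-s})$. Recall that the CVaR is the average of the quantiles at levels in $(1-\eta,1)$.

For the upper bound, take $y_l=-\log(Lc_l)$. These entries are bounded, and $c^Ty=-D$. Then $X_y$ converges to the Gumbel distribution, and $\mathbf P(X_y>s)\le2e^{-s}$ for $s\ge0$. Dominated convergence of the quantiles gives $\mathbf{CVaR}(X_y)\to\kappa$.

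For the lower bound, fix $s$ and choose $x_l$ with $\psi'(x_l)=-Lc_le^{-s}$. Since $Lc_l\in[1/B,B]$, we can take $x_l=s-\log(Lc_l)+o(1)$, uniformly in $l$. By convexity, every $y$ with $c^Ty=-D$ satisfies

$$
\frac1L\sum_l\psi(y_l+s)\ge\frac1L\sum_l\psi(x_l)-e^{-s}\sum_lc_l(y_l+s-x_l)=e^{-s}+o(1),
$$

where the error does not depend on $y$. Along any sequence of such $y$, each quantile of $X_y$ therefore has lower limit at least the corresponding Gumbel quantile. The quantiles above level $1-\eta$ are bounded below by the one at that level, so Fatou's lemma gives $\liminf\mathbf{CVaR}(X_y)\ge\kappa$.

We conclude that $J_0(c)=\rho+(\kappa-D(c)+o(1))/\rho$. By (7), $J_0(\bar c)=\rho_0$, and $D(\bar c)=0$. Subtracting the formulas for $c$ and $\bar c$, and using (4) and (6), proves part (c). ∎
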